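# The Stable Sampling Rate of a Union of Subspaces Is Uncomputable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu and Do gave a dimension formula $N_{\min}$ for the minimum rate at which a union of shift-invariant subspaces can be sampled invertibly, and asked for the optimal sampling functions and their stability. We show that no algorithm can answer these questions in general. We consider finite unions of complex shift-invariant subspaces, specified by rational data and sampled by filter banks of unrestricted period. Random filters achieve stability ratio $\kappa>1$ at every rate above $N_{\min}(1+4\Delta)$, where $\Delta=\sqrt\kappa/(\sqrt\kappa-1)^2$. For every small $\varepsilon>0$, we prove that it is undecidable which of two cases holds: the union can be sampled at rate exactly $N_{\min}$ with ratio $1+\varepsilon$, or it needs rate at least $N_{\min}(1+\Delta/4)$ for every $\kappa\in[1+\varepsilon,1/\varepsilon]$. Thus, up to an absolute factor in the oversampling, the random bound has the best approximation guarantee of any computable estimate. The best stability ratio at the minimum rate cannot be approximated within any constant factor, even when each subspace has a single generator. The proofs use the theorem $\mathrm{MIP}^*=\mathrm{RE}$, an invariance principle for sampling operators, and a converse bound for spectrum-blind multiband sampling.**

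***Index Terms*—sampling, union of subspaces, stable, shift-invariant spaces, filter banks, undecidability.**

## I. Introduction

A sampling theorem states how many samples per unit time a class of signals requires. For a space generated by $K$ functions with orthonormal integer shifts, the answer is $K$, and sampling at this rate can preserve energy exactly. Many signal classes, however, are unions of such spaces.

*Example 1 (Multiband signals):* The spectrum is divided into $L$ cells, and a signal occupies a few of them at unknown positions. Each choice of cells defines a shift-invariant subspace.

*Example 2 (Unknown pulse shape):* A transmitter sends $x(t)=\sum_n c[n]\,g(t-n)$, where $g$ is an unknown member of a known finite list. Each subspace has one generator.

Lu and Do [1] showed that a linear operator is invertible, or stable, on a union exactly when it is so on the sums of pairs of subspaces, with common bounds in the stable case. This gives a lower bound $N_{\min}$ on the sampling rate. Two questions that they left open are what the optimal sampling functions are and how stable reconstruction can be. The quantity behind both is $R(\mathcal X,\kappa)$, the least rate at which a union $\mathcal X$ can be sampled with stability ratio $\kappa$.

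Later work gave sufficient numbers of random samples [2], [3], conditions and algorithms for shift-invariant unions [4], [5], and convex programs that adapt a sampling matrix to a signal set [6]. These results do not determine $R(\mathcal X,\kappa)$ for a given union. One might hope for a formula in terms of the angles between the subspaces, or at least for a convergent sequence of computable lower bounds.

We prove that neither exists when the period of the sampling system is unrestricted. No algorithm can distinguish unions that admit almost isometric sampling at the minimum rate from unions that need a fixed fraction of the oversampling used by random filters.

The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright, and Yuen on entangled games [7], together with parallel repetition [8]. We use a smooth form of these games. Smoothness goes back to Khot [9], and its entangled version was studied in [10]. Encoding games by linear constraints follows the NP-hardness proofs in [11], [12]. Hiding a hard instance inside a test, and analyzing the test by an invariance principle, follows [13], [14]. Reductions between entangled constraint problems appear in [15], and undecidability results for communication networks in [16], [17].

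The main new step is a transfer theorem for sampling operators. It applies to rectangular matrices of unbounded size with a large prescribed condition number, which need not be close to quantum measurements. We also prove a converse for multiband signals, related to the conjectured optimality of random-matrix spectra for subframes [18].

Section II formulates the problem and states the results. Section III reduces sampling to a matrix problem. Section IV treats families of finite-dimensional subspaces, and Section V returns to shift-invariant unions. Section VI concludes.

## II. Problem Formulation

### A. Framework: Sampling by Filter Banks

All spaces are complex. Let $\phi_1,\dots,\phi_L\in L^2(\mathbb R)$ have jointly orthonormal integer shifts. A subspace $V\subset\mathbb C^L$ defines the shift-invariant space

$$\mathcal S(V)=\Big\{\sum_{n\in\mathbb Z}\sum_{l=1}^L c_l[n]\,\phi_l(t-n):\ c\in\ell^2(\mathbb Z;V)\Big\}.$$

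We study finite unions $\mathcal X=\bigcup_\gamma\mathcal S(V_\gamma)$. As input to an algorithm, a union is a list of *rational* bases of the $V_\gamma$, meaning bases with entries in $\mathbb Q(i)$.

A *filter bank* with $N$ channels and period $m$ is a map

$$x\mapsto\{\langle x,\psi_j(\cdot-mn)\rangle\}_{1\le j\le N,\ n\in\mathbb Z},\qquad \psi_j\in L^2(\mathbb R).$$

Its rate is $N/m$. As in [1], it has *stability ratio at most* $\kappa$ if, for some $\alpha>0$ and all $x_1,x_2\in\mathcal X$, the energy of the samples of $x_1-x_2$ lies between $\alpha\|x_1-x_2\|^2$ and $\kappa\alpha\|x_1-x_2\|^2$.

*Definition 1 (Stable sampling rate):* $R(\mathcal X,\kappa)$ is the infimum of the rates of all filter banks with ratio at most $\kappa$.

Put

$$N_{\min}=\max_{\gamma,\theta}\dim(V_\gamma+V_\theta),\qquad \Delta(\kappa)=\frac{\sqrt\kappa}{(\sqrt\kappa-1)^2}.$$

Standard arguments, recalled in Proposition 2, give

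$$N_{\min}\le R(\mathcal X,\kappa)\le N_{\min}\,(1+4\Delta(\kappa)),\qquad \kappa>1. \tag{1}$$

### B. Main Results

**Theorem 1:** For every $\varepsilon\in(0,1/2)$ there are an integer $K$ and an algorithm that converts each Turing machine $\mathcal M$ into a finite union $\mathcal X_{\mathcal M}$, with $\dim V_\gamma=K$ and $N_{\min}=2K$, such that the following hold.

1. If $\mathcal M$ halts, some filter bank of rate exactly $N_{\min}$ has ratio at most $1+\varepsilon$.
2. If $\mathcal M$ does not halt, then
$$R(\mathcal X_{\mathcal M},\kappa)\ge N_{\min}\big(1+\tfrac14\Delta(\kappa)\big)\qquad\text{for all }\kappa\in[1+\varepsilon,1/\varepsilon].$$

Undecidability is already present in Example 2.

**Theorem 2:** Theorem 1 holds with $K=1$ if its second conclusion is replaced by

$$R(\mathcal X_{\mathcal M},\kappa)\ge2+\frac1{2\kappa}\qquad\text{for all }\kappa\in[1,1/\varepsilon].$$

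We say that an algorithm approximates a quantity $Q$ *within a factor* $c$ if it always halts with a number in $[Q,cQ]$.

**Corollary 1:**

1. For fixed $\kappa>1$, no algorithm approximates $R(\mathcal X,\kappa)$ within a factor less than $1+\Delta(\kappa)/4$. The upper bound in (1) achieves the factor $1+4\Delta(\kappa)$.
2. No algorithm approximates the infimum of the ratios attainable at rate $N_{\min}$ within any constant factor, even for $K=1$.
3. Fix $\varepsilon\in(0,1/2)$, and consider the unions with $K=1$ that admit rate $2$ and ratio $1+\varepsilon$. The period needed to attain rate $2$ and ratio $1/\varepsilon$ on these unions has no computable upper bound.

*Proof:* An algorithm in 1 or 2 would decide halting, by the theorems with $\varepsilon$ small. For 3, Proposition 1 below shows that the existence of a filter bank with given $N$, $m$, and rational $\kappa$ is a first-order statement over the reals. Such statements are decidable [20]. A computable bound on $m$ would therefore decide halting, by Theorem 2 applied with a smaller rational $\varepsilon$. ∎

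### C. Geometrical Viewpoint

A filter bank of period $m$ replaces each coordinate of $\mathbb C^L$ by a matrix with $m$ columns. It thus chooses a matrix solution of the linear relations among the subspaces.

We choose the relations of a game. A perfect strategy then supplies an almost isometric sampling operator. If every strategy is poor, each stable operator must, on some of our subspaces, be a sum of many small pieces. Such a sum cannot tell these subspaces from others with the same second moments. We use this to make it sample any family that we prescribe, in particular one that needs a high rate.

## III. Conditions for Sampling Operators

### A. Definitions

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_k$ for the Schatten $k$-norm.

*Definition 2 (Matrix sampler):* Let $\mathcal E$ be a family of subspaces of $\mathbb C^L$. An *$(N,m)$-sampler* is a linear map $A:\mathbb C^L\otimes\mathbb C^m\to\mathbb C^N$. It has ratio at most $\kappa$ on $\mathcal E$ if there are $\alpha>0$ and $\beta=\kappa\alpha$ with

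$$\alpha\|y\|^2\le\|Ay\|^2\le\beta\|y\|^2\qquad(y\in E\otimes\mathbb C^m,\ E\in\mathcal E). \tag{2}$$

The infimum of $N/m$ over such samplers is denoted by $\rho(\mathcal E,\kappa)$.

**Proposition 1:** A filter bank with $N$ channels, period $m$, and ratio at most $\kappa$ exists if and only if some $(N,m)$-sampler has ratio at most $\kappa$ on the family $\{V_\gamma+V_\theta\}$.

*Proof:* Group the coefficients $c[n]$ into blocks of length $m$. In the Fourier domain, the filter bank multiplies the block sequence by an $N\times Lm$ matrix $A(\omega)$. By [1, Propositions 2 and 9], stability is equivalent to (2) for almost every $\omega$. The union is finite, so one $\omega$ works for all pairs. Conversely, every constant matrix is realized by taking the $\psi_j$ to be linear combinations of the $\phi_l(\cdot-n)$, $0\le n<m$. ∎

Nonperiodic local sampling does not lower the rate. Suppose that sample $j$ depends only on the coefficients within a fixed distance of a time $t_j$. Restricting to coefficients supported in long windows gives matrix samplers with the same ratio, whose rates approach the lower Beurling density of $\{t_j\}$.

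**Proposition 2:** The bounds (1) hold.

*Proof:* Injectivity requires $N\ge N_{\min}m$. For the upper bound, fix $r>1+4\Delta(\kappa)$, and let $A$ be a standard complex Gaussian matrix with $\lceil rN_{\min}m\rceil$ rows. Enlarge each $V_\gamma+V_\theta$ to dimension $N_{\min}$. On its tensor product with $\mathbb C^m$, the extreme singular values of $A/\sqrt{N_{\min}m}$ converge in probability to $\sqrt r\pm1$ as $m\to\infty$ [19, Ch. 5]. There are finitely many pairs, and $(\sqrt r+1)^2/(\sqrt r-1)^2<\kappa$. ∎

### B. Key Observation

Proposition 1 involves the sums of *all* pairs of subspaces, whereas we wish to prescribe the family freely. A separation of scales allows this.

Let $F_1,\dots,F_B:\mathbb C^K\to\mathbb C^D$ be injective, and let $\mathcal E$ be the family of their ranges. Set $F_{B+1}=0$. For $0<\eta\le1/4$, let $\mathcal X$ be the union defined by

$$V_b=\{(\xi,\eta^bF_b\xi):\xi\in\mathbb C^K\}\subset\mathbb C^K\oplus\mathbb C^D,\qquad1\le b\le B+1. \tag{3}$$

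**Proposition 3:** This union has $N_{\min}=2K$, and

$$R(\mathcal X,\kappa)\ge K+\rho(\mathcal E,\kappa).$$

Suppose also that $\|F_b^*F_b-I\|\le\eta$ and that a $(Km,m)$-sampler $A$ makes $A(F_b\otimes I)$ unitary, for all $b\le B$. Then $\mathcal X$ has a filter bank of rate $2K$ and ratio at most $\big(\frac{1+3\eta}{1-3\eta}\big)^4$.

*Proof:* We have $V_b+V_{B+1}=\mathbb C^K\oplus\operatorname{ran}F_b$, so $N_{\min}=2K$.

Let $\tilde A$ be an $(N,m)$-sampler for the pairwise sums, with bounds $\alpha,\beta$. Let $\Pi$ project onto the orthogonal complement of $\tilde A((\mathbb C^K\oplus0)\otimes\mathbb C^m)$. This complement has dimension $N-Km$. For $y\in\operatorname{ran}F_b\otimes\mathbb C^m$,

$$\|\Pi\tilde A(0,y)\|^2=\min_\xi\|\tilde A(\xi,y)\|^2\in[\alpha\|y\|^2,\beta\|y\|^2].$$

This proves the inequality.

For the last claim, let $b<c$. Then $V_b+V_c$ is the range of

$$\Theta(\xi,\xi')=(\xi,F_b\xi')+\big(0,F_c(\eta^c\xi-\eta^{c-b}\xi')\big).$$

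The first term has singular values within $\eta$ of $1$, and the second has norm at most $2\eta$. After tensoring with $I_m$ and applying $I\oplus A$, the first term becomes unitary and the second still has norm at most $2\eta$. Hence both $\Theta\otimes I$ and $(I\oplus A)(\Theta\otimes I)$ have singular values in $[1-3\eta,1+3\eta]$. The sampler $I\oplus A$ therefore has the stated ratio. ∎

## IV. Families of Finite-Dimensional Subspaces

### A. Projection Games

A *projection game* has finitely many left questions $p$ and right questions $q$, each with a nonempty finite answer set. It has a probability distribution on pairs $(p,q)$. Pairs of positive probability are called *edges*, and every question lies on an edge. Each edge carries a map $\pi_{pq}$ from the answers of $p$ to the answers of $q$.

We use three properties.

- The game is *solvable* if, for some $d\ge1$, there are $d\times d$ orthogonal projections $P_{p,a}$ and $Q_{q,b}$ with $\sum_aP_{p,a}=I$ and, on every edge,
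$$Q_{q,b}=\sum_{a:\,\pi_{pq}(a)=b}P_{p,a}.$$
- It is *$s$-sound* if, for every $d$ and all positive semidefinite $d\times d$ matrices with $\sum_aP_{p,a}\preceq I$ and $\sum_bQ_{q,b}\preceq I$,
$$\mathbb E_{p,q}\sum_a\frac1d\operatorname{tr}\big(P_{p,a}Q_{q,\pi_{pq}(a)}\big)\le s.$$
- It is *$s$-smooth* if $\Pr[\pi_{pq}(a)=\pi_{pq}(a')\mid p]\le s$ for all $p$ and $a\ne a'$.

The following consequence of [7], [8] is derived in the Appendix. See also [10].

**Proposition 4:** For every $s\in(0,1)$ there is an algorithm that, given $\mathcal M$, either correctly reports that $\mathcal M$ does not halt or outputs an $s$-smooth projection game. The game is solvable if $\mathcal M$ halts, and $s$-sound otherwise.

### B. The Test Family

Given a game, let $W$ be the vector space spanned by symbols $v_{p,a}$ and $w_{q,b}$, subject only to the relations

$$w_{q,b}=\sum_{a:\,\pi_{pq}(a)=b}v_{p,a}\qquad\text{for all edges }(p,q)\text{ and answers }b. \tag{4}$$

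Call a linear identification of $W$ with $\mathbb C^{\dim W}$ *$\eta$-admissible* if, for every $p$,

$$\Big|1-\sum_a\|v_{p,a}\|^2\Big|+\sum_{a\ne a'}|\langle v_{p,a},v_{p,a'}\rangle|<\eta. \tag{5}$$

This is an open semialgebraic condition. For rational $\eta$, we can therefore decide whether an admissible identification exists [20]. If one does, we can find a rational one by enumeration.

Let $\mathcal G$ be the finite set of $K\times K$ matrices obtained by multiplying a cyclic shift by a diagonal matrix with entries in $\{\pm1,\pm i\}$. It contains $\pm I$. A uniformly random $U\in\mathcal G$ satisfies

$$\mathbb EU_{jk}=0,\qquad\mathbb EU_{jk}U_{j'k'}=0,\qquad\mathbb EU_{jk}\overline{U_{j'k'}}=\delta_{jj'}\delta_{kk'}/K. \tag{6}$$

*Definition 3 (Test family):* Fix an admissible identification. For each left question $p$ and each tuple $\mathbf U=(U_a)_a$ of elements of $\mathcal G$, put

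$$F_{p,\mathbf U}\,\xi=\sum_av_{p,a}\otimes U_a\xi\in W\otimes\mathbb C^K,\qquad\xi\in\mathbb C^K.$$

The *test family* $\mathcal T$ consists of the ranges of these finitely many maps.

By (5),

$$\|F_{p,\mathbf U}^*F_{p,\mathbf U}-I\|\le\eta. \tag{7}$$

**Proposition 5:** A solvable game has an $\eta$-admissible identification for every $\eta>0$. For any such identification, some $(Km,m)$-sampler $A$ makes every $A(F_{p,\mathbf U}\otimes I)$ unitary.

*Proof:* A solution respects (4), so it defines a linear map $\Lambda$ on $W$ with $\Lambda(v_{p,a})=P_{p,a}$. For the positive semidefinite form $d^{-1}\operatorname{tr}(\Lambda(v)^*\Lambda(v'))$, the left side of (5) is zero. Adding a small positive definite form and choosing an orthonormal basis gives an admissible identification.

Now take $m=d$ and $A(v\otimes\xi\otimes y)=\xi\otimes\Lambda(v)y$. Then

$$A(F_{p,\mathbf U}\otimes I)=\sum_aU_a\otimes P_{p,a}.$$

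This is unitary, since the $P_{p,a}$ are mutually orthogonal and sum to $I$. ∎

### C. Samplers for a Sound Game

Let $A$ be an $(N,m)$-sampler on $W\otimes\mathbb C^K$, and put $M=Km$. Define $N\times M$ matrices by

$$T_{p,a}\,y=A(v_{p,a}\otimes y),\qquad S_{q,b}\,y=A(w_{q,b}\otimes y).$$

Then

$$X_{p,\mathbf U}:=A(F_{p,\mathbf U}\otimes I)=\sum_aT_{p,a}(U_a\otimes I).$$

The next result says that, for some $p$, the terms of this sum are small.

**Proposition 6:** Suppose that the game is $s$-smooth and $s$-sound, with $0<s<1$, and that $\|X_{p,\mathbf U}\|\le1$ for all $p,\mathbf U$. Then some $p$ satisfies

$$\sum_a\|T_{p,a}\|_3^3\le2s^{1/4}M.$$

*Proof:* Taking $U_a=\pm I$ and using convexity gives

$$\Big\|\sum_at_aT_{p,a}\Big\|\le\max_a|t_a|\qquad(t_a\in\mathbb R). \tag{8}$$

Put $P_{p,a}=T_{p,a}^*T_{p,a}$ and $Q_{q,b}=S_{q,b}^*S_{q,b}$. Averaging $X_{p,\mathbf U}^*X_{p,\mathbf U}\preceq I$ over independent signs gives $\sum_aP_{p,a}\preceq I$. Using instead signs that are constant on the fibers of $\pi_{pq}$ gives $\sum_bQ_{q,b}\preceq I$, by (4).

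With $\tau=M^{-1}\operatorname{tr}$, define

$$h=\mathbb E_p\sum_a\tau(P_{p,a}^2)\le1,\qquad g=\operatorname{Re}\,\mathbb E_{p,q}\sum_a\tau\big(P_{p,a}T_{p,a}^*S_{q,\pi_{pq}(a)}\big).$$

By (4),

$$\mathbb E[S_{q,\pi_{pq}(a)}\mid p]=T_{p,a}+\sum_{a'\ne a}\Pr[\pi_{pq}(a')=\pi_{pq}(a)\mid p]\;T_{p,a'}.$$

Smoothness and (8) bound the norm of the last sum by $s$. Since $\|T_{p,a}\|\le1$ and $\sum_a\tau(P_{p,a})\le1$, we obtain $g\ge h-s$.

On the other hand, any two $N\times M$ matrices $T,S$ satisfy

$$|\operatorname{tr}(T^*TT^*S)|=|\operatorname{tr}(TT^*\,ST^*)|\le\big(\operatorname{tr}(T^*T)^2\big)^{1/2}\big(\operatorname{tr}(T^*T\,S^*S)\big)^{1/2}.$$

Cauchy–Schwarz and soundness now give $g\le\sqrt{hs}\le\sqrt s$. Thus $h\le2\sqrt s$, and some $p$ has $\sum_a\|T_{p,a}\|_4^4\le2\sqrt s\,M$. Also $\sum_a\|T_{p,a}\|_2^2\le M$. Applying Cauchy–Schwarz to the singular values completes the proof. ∎

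### D. From the Test Family to an Arbitrary Family

**Proposition 7:** Let $\mathcal F$ be a finite family of $K$-dimensional subspaces, and let $\delta\in(0,1)$. If $\eta$ and $s$ are small enough, depending only on $\mathcal F$ and $\delta$, then every test family $\mathcal T$ of an $s$-smooth, $s$-sound game satisfies

$$\rho(\mathcal T,\kappa)\ge(1-\delta)\,\rho(\mathcal F,(1+\delta)\kappa)\qquad(1\le\kappa\le1/\delta).$$

*Proof:* Let $A$ be an $(N,m)$-sampler with ratio at most $\kappa$ on $\mathcal T$. By (7), we can scale $A$ so that every $X_{p,\mathbf U}$ has all $M$ singular values in $[\sigma,1]$, where

$$\sigma^2=\frac{1-\eta}{(1+\eta)\kappa}\ge\frac\delta2.$$

Choose $\eta$ and $\zeta>0$ small enough, depending only on $\delta$, that

$$\zeta<\sigma,\qquad\frac{(1+\zeta)^2}{(\sigma-\zeta)^2}\le(1+\delta)\kappa. \tag{9}$$

Fix the question $p$ given by Proposition 6, and write $T_a=T_{p,a}$.

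*Step 1: A random sampler for $\mathcal F$.* After padding with zero coordinates, the members of $\mathcal F$ lie in $(\mathbb C^K)^n$ for some $n$. Choose independent uniform $U_{a,j}\in\mathcal G$, $1\le j\le n$, and set

$$A'(y_1,\dots,y_n)=\sum_{j,a}T_a(U_{a,j}\otimes I)y_j,\qquad y_j\in\mathbb C^K\otimes\mathbb C^m.$$

Represent a member of $\mathcal F$ by an isometry $E$ with $K\times K$ blocks $E_j$. Then

$$A'(E\otimes I)=\sum_aT_a(Z_a\otimes I),\qquad Z_a=\sum_jU_{a,j}E_j.$$

The $Z_a$ are independent, and $\|Z_a\|\le\sqrt n$. Because $\sum_jE_j^*E_j=I$, their entries have exactly the moments (6).

*Step 2: Most singular values are good.* Mollify the indicator of $\{t:\sigma-\zeta/2\le|t|\le1+\zeta/2\}$ with a fixed even bump supported in $(-\zeta/2,\zeta/2)$. The result $f$ is even, takes values in $[0,1]$, equals $1$ on $[\sigma,1]$, and vanishes on $[0,\infty)$ outside $(\sigma-\zeta,1+\zeta)$. Moreover,

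$$f(t)=\int\hat f(\omega)e^{i\omega t}\,d\omega,\qquad\int|\omega|^3|\hat f(\omega)|\,d\omega\le C,$$

where $C$ depends only on $\zeta$.

Define $\Psi(X)=\operatorname{tr}f\big((X^*X)^{1/2}\big)$. Since $f$ is even, this is the trace of the upper left block of $f(H_X)$, where

$$H_X=\begin{pmatrix}0&X^*\\X&0\end{pmatrix}.$$

By Duhamel's formula, the third derivative of $e^{i\omega(H_X+tH_Y)}$ in real $t$ is $(i\omega)^3$ times an average of products of three copies of $H_Y$ and four unitaries. By Hölder's inequality its trace norm is at most $|\omega|^3\|H_Y\|_3^3=2|\omega|^3\|Y\|_3^3$. Hence $\Psi(X+Y)$ differs from its second-order Taylor polynomial at $X$ by at most $C\|Y\|_3^3/3$, whatever the matrix sizes.

Start from $\sum_aT_a(U_a\otimes I)$ with independent uniform $U_a$. Here $\Psi=M$ for every outcome. Replace the $U_a$ by the $Z_a$ one at a time. The Taylor terms of order at most two have equal expectations, by (6). Therefore

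$$\mathbb E\big[M-\Psi(A'(E\otimes I))\big]\le\frac C3(1+n^{3/2})\sum_a\|T_a\|_3^3\le2Cn^{3/2}s^{1/4}M.$$

Call a singular value *bad* if it lies outside $(\sigma-\zeta,1+\zeta)$. The number of bad values is at most $M-\Psi$. So for some outcome $A'$, their total number over all members of $\mathcal F$ is at most $\nu M$, where

$$\nu=2C|\mathcal F|\,n^{3/2}s^{1/4}.$$

*Step 3: Removing the bad directions.* Choose an orthonormal basis of right singular vectors for each $A'(E\otimes I)$. A vector in $\mathbb C^K\otimes\mathbb C^m$ has $K$ components in $\mathbb C^m$. Let $H_0\subset\mathbb C^m$ be spanned by the components of all the bad singular vectors. Then $\dim H_0\le\nu K^2m$, which is at most $\delta m$ when $s$ is small.

The space $\mathbb C^K\otimes H_0^\perp$ is orthogonal to every bad vector. By (9), the restriction of $A'$ to $(\mathbb C^K)^n\otimes H_0^\perp$ is an $(N,m')$-sampler with ratio at most $(1+\delta)\kappa$ on $\mathcal F$, where $m'\ge(1-\delta)m$. ∎

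## V. Union of Shift-Invariant Subspaces

### A. The Transfer Theorem

The difficulty of any family can now be hidden inside a union.

**Theorem 3:** Let $\mathcal F$ be a nonempty finite family of $K$-dimensional subspaces with rational bases, and let $\delta\in(0,1)$. There is an algorithm that converts each machine $\mathcal M$ into a finite union $\mathcal X_{\mathcal M}$, with $\dim V_\gamma=K$ and $N_{\min}=2K$, such that the following hold.

1. If $\mathcal M$ halts, some filter bank of rate $2K$ has ratio at most $1+\delta$.
2. Otherwise, for $1\le\kappa\le1/\delta$,
$$R(\mathcal X_{\mathcal M},\kappa)\ge K+(1-\delta)\,\rho(\mathcal F,(1+\delta)\kappa).$$

*Proof:* Fix rational $\eta\le1/4$ and $s$ as in Proposition 7, with $\big(\frac{1+3\eta}{1-3\eta}\big)^4\le1+\delta$. Run the algorithm of Proposition 4. If it outputs a game, decide whether an $\eta$-admissible identification exists.

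If there is no game, or no such identification, then $\mathcal M$ does not halt, by Propositions 4 and 5. In this case apply (3) to the given bases of $\mathcal F$. Proposition 3 gives the second conclusion.

Otherwise, find a rational admissible identification and apply (3) to the maps $F_{p,\mathbf U}$. If $\mathcal M$ halts, Propositions 5 and 3 give the first conclusion. If it does not, Propositions 7 and 3 give the second. ∎

It remains to find families that need oversampling for every period.

### B. Case Study: One Generator per Subspace

**Proposition 8:** An $(N,m)$-sampler with ratio at most $\kappa$ on all lines in $\mathbb C^2$ satisfies $N/m\ge1+1/\kappa$.

*Proof:* Write the sampler as $[A_0,A_1]$, and put $T(z)=A_0+zA_1$ for $z\in\mathbb C$. Then

$$\alpha(1+|z|^2)I\preceq T^*T\preceq\beta(1+|z|^2)I.$$

Let $\Pi(z)$ project onto $(\operatorname{ran}T(z))^\perp$, which has dimension $N-m$. Differentiating $\varphi=\log\det(T^*T)$ gives

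$$\partial\bar\partial\varphi=\operatorname{tr}\big((T^*T)^{-1}A_1^*\Pi A_1\big).$$

Since $\Pi T=0$, we have $(1+|z|^2)\Pi A_1=\Pi(A_1-\bar zA_0)$. Hence $\|\Pi A_1\|_2^2\le(N-m)\beta/(1+|z|^2)$, and

$$\partial\bar\partial\varphi\le\frac{(N-m)\kappa}{(1+|z|^2)^2}=(N-m)\kappa\;\partial\bar\partial\log(1+|z|^2).$$

The function $(N-m)\kappa\log(1+|z|^2)-\varphi$ is therefore subharmonic. It equals $((N-m)\kappa-m)\log(1+|z|^2)+O(1)$. By the maximum principle it cannot tend to $-\infty$ at infinity, so $(N-m)\kappa\ge m$. ∎

*Proof of Theorem 2:* Let $\mathcal F$ be a finite set of rational lines whose unit vectors are $\zeta$-dense in the unit sphere of $\mathbb C^2$. Suppose that $A$ satisfies (2) on $\mathcal F$, and let $b=\max_{\|v\|=1}\|A(v\otimes I)\|$. Then $b\le\sqrt\beta+\zeta b$, and for every unit $v$ the least singular value of $A(v\otimes I)$ is at least $\sqrt\alpha-\zeta b$.

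Thus, for $\zeta$ small in terms of $\delta$, ratio $\kappa'\le2/\delta$ on $\mathcal F$ implies ratio $(1+\delta)\kappa'$ on all lines. For nonhalting $\mathcal M$, Theorem 3 and Proposition 8 give

$$R(\mathcal X_{\mathcal M},\kappa)\ge1+(1-\delta)\Big(1+\frac1{(1+\delta)^2\kappa}\Big).$$

If $\delta\le\varepsilon$ is small enough, this is at least $2+1/(2\kappa)$ throughout $[1,1/\varepsilon]$. ∎

### C. Case Study: Spectrum-Blind Multiband Sampling

Let $\mathcal F_{K,L}$ be the family of $K$-dimensional coordinate subspaces of $\mathbb C^L$. For even $K$, these are the maximal pairwise sums in Example 1 with $K/2$ active cells.

Write a sampler as $A=[A_1,\dots,A_L]$, with $N\times m$ blocks. For a set $J$ of indices, let $A_J$ consist of the corresponding blocks. We consider sequences of samplers with arbitrary periods and

$$K\to\infty,\qquad L/K\to\infty,\qquad N/(Km)\to r\in[1,\infty). \tag{10}$$

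**Proposition 9:** Assume (10) and $AA^*=(L/K)I$. Let $\lambda_-$ and $\lambda_+$ be the least and greatest eigenvalues among all $A_J^*A_J$ with $|J|=K$. Then

$$\limsup\lambda_-\le(\sqrt r-1)^2,\qquad\liminf\lambda_+\ge(\sqrt r+1)^2.$$

*Proof:* Suppose not. Then there are $t\in\big((\sqrt r-1)^2,(\sqrt r+1)^2\big)$ and $\zeta>0$ such that, along a subsequence, all these eigenvalues are at least $t+\zeta$, or all are at most $t-\zeta$. The same holds for smaller sets $J$. Define

$$u(J)=\frac t{Km}\operatorname{tr}(t-A_J^*A_J)^{-1},\qquad\text{so that}\quad|u(J)|\le t/\zeta.$$

Choose $J$ uniformly with $|J|=K-1$, choose $l\notin J$ uniformly, and put $J'=J\cup\{l\}$. The resolvent for $J'$ and the zero-padded resolvent for $J$ differ by a matrix of rank at most $m$ and norm at most $2/\zeta$. Hence $u(J')-u(J)=O(1/K)$. Let $u=\mathbb Eu(J')$.

Put $G_J=(t-A_JA_J^*)^{-1}$. By the Schur complement formula, the $(l,l)$ block of $t(t-A_{J'}^*A_{J'})^{-1}$ is

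$$(I-A_l^*G_JA_l)^{-1}.$$

These blocks are definite, all with the same sign, and their mean normalized trace is $u$. Cauchy–Schwarz, applied to their eigenvalues, gives

$$u(1-w)\ge1,\qquad w=\frac1m\mathbb E\operatorname{tr}(A_l^*G_JA_l). \tag{11}$$

Comparing the spectra of $A_JA_J^*$ and $A_J^*A_J$ gives

$$t\operatorname{tr}G_J=N-(K-1)m+Km\,u(J).$$

In particular, $\operatorname{tr}(G_JA_JA_J^*)=t\operatorname{tr}G_J-N=O(Km)$. Averaging over $l$ and using $AA^*=(L/K)I$, we obtain

$$w=\frac{\mathbb E\operatorname{tr}\big[G_J\big((L/K)I-A_JA_J^*\big)\big]}{m(L-K+1)}=\frac{r-1+u}t+o(1).$$

By (11), any limit point of $u$ satisfies $u^2-(t-r+1)u+t\le0$. The discriminant of this quadratic is

$$\big(t-(\sqrt r-1)^2\big)\big(t-(\sqrt r+1)^2\big)<0,$$

a contradiction. ∎

For multiband signals in the regime (10), it follows that sampling matrices with orthonormal rows and ratio at most $\kappa$ need $r\ge1+4\Delta(\kappa)$. This matches the upper bound in (1) exactly. We now remove the assumption on the rows, at the cost of a constant.

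**Proposition 10:** For every compact interval in $(1,\infty)$, if $K$ and $L/K$ are large enough, then all $\kappa$ in the interval satisfy

$$\rho(\mathcal F_{K,L},\kappa)\ge K\,(1+0.51\,\Delta(\kappa)).$$

*Proof:* Otherwise there is a sequence as in (10), with bounds satisfying $\beta/\alpha\to\kappa>1$, for which $r\le1+0.51\Delta(\kappa)$. We may assume that $AA^*$ is invertible. Indeed, replacing the output space by the range of $A$ and passing to a subsequence can only decrease $r$.

*First bound.* Averaging $A_JA_J^*\preceq\beta I$ over $|J|=K$ gives $\Sigma:=(K/L)AA^*\preceq\beta I$. The sampler $\Sigma^{-1/2}A$ satisfies the hypothesis of Proposition 9, and $A_J^*\Sigma^{-1}A_J\succeq(\alpha/\beta)I$. Hence

$$r\ge(1+\kappa^{-1/2})^2. \tag{12}$$

*Second bound.* This is a Welch-type estimate [21]. Put $\mu=\|A\|_2^2/(Lm)$. Cauchy–Schwarz gives

$$\sum_l\|A_l^*A_l\|_2^2\ge Lm\mu^2,\qquad\|A^*A\|_2^2\ge(Lm\mu)^2/N.$$

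A uniform $K$-set $J$ contains a given index with probability $K/L$, and a given pair with probability $K(K-1)/(L(L-1))$. Therefore

$$\frac{\mathbb E\|A_J^*A_J\|_2^2}{Km}\ge\mu^2\Big(\frac{L-K}{L-1}+\frac{(K-1)Lm}{(L-1)N}\Big)=\mu^2\Big(1+\frac1r+o(1)\Big).$$

The eigenvalues of $A_J^*A_J$ lie in $[\alpha,\beta]$ and have overall mean $\mu$. So the left side is at most $(\alpha+\beta)\mu-\alpha\beta$, which is at most $\mu^2(\alpha+\beta)^2/(4\alpha\beta)$. This yields

$$r\ge4\kappa/(\kappa-1)^2. \tag{13}$$

With $y=\kappa^{-1/2}$, the bounds (12) and (13) become

$$\frac{r-1}{\Delta(\kappa)}\ge\max\Big\{(2+y)(1-y)^2,\ \ \frac{4y}{(1+y)^2}-\frac{(1-y)^2}y\Big\}.$$

On $(0,1)$ the first expression decreases and the second increases. Both exceed $0.516$ at $y=0.55$. Hence $r>1+0.51\Delta(\kappa)$, a contradiction. ∎

*Proof of Theorem 1:* Choose $K$ and $L$ from Proposition 10 for the interval $[1+\varepsilon,2/\varepsilon]$. Apply Theorem 3 to $\mathcal F_{K,L}$ with $\delta\le\varepsilon$. The halting case is immediate. In the other case,

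$$R(\mathcal X_{\mathcal M},\kappa)\ge K+(1-\delta)K\big(1+0.51\,\Delta((1+\delta)\kappa)\big).$$

For $\delta$ small enough, the right side is at least $2K+K\Delta(\kappa)/2$, uniformly on $[1+\varepsilon,1/\varepsilon]$. This equals $N_{\min}(1+\Delta(\kappa)/4)$. ∎

## VI. Conclusions

Once a stability ratio is prescribed and the period is unrestricted, the sampling rate of a finite union of shift-invariant subspaces is uncomputable. No algorithm can improve the approximation guarantee of random filters by more than a factor of $16$ in the oversampling. Almost isometric filter banks at the minimum rate may exist while the periods they need exceed every computable bound.

The unions used in the proof are specially constructed. They have many nearly coincident subspaces, and their ambient dimension grows with the machine. The theorems therefore leave room for exact answers in structured models, and for optimization at a fixed period. We have not closed the gap between the constants $1/4$ and $4$.

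## Appendix

We prove Proposition 4. The *entangled value* of a two-player game is the supremum of the winning probabilities obtainable by local measurements on a shared finite-dimensional state. The measurements may be taken to be projective. We use two results.

*The halting games of [7, Sec. 12].* From $\mathcal M$ one can compute a finite game with the following properties. If $\mathcal M$ does not halt, its entangled value is at most $1/2$. If $\mathcal M$ halts, it has a perfect strategy that is projective, consistent, and commuting. Restricted to the support of the reduced state, this strategy gives projective measurements $\{C^x_a\}$ and $\{D^y_b\}$ on one finite-dimensional space. For every question pair $(x,y)$ of positive probability, they commute, and $C^x_aD^y_b=0$ whenever $(a,b)$ is rejected.

*Parallel repetition [8, Theorem 1].* There are absolute constants $c,c'>0$ such that, if a projection game has entangled value $v$, its $k$-fold parallel repetition has entangled value at most $(1-c'(1-v)^c)^{k/2}$.

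*Step 1: A projection game.* If some question pair of positive probability has no accepted answer, report that $\mathcal M$ does not halt. Otherwise, give the left player the pair $(x,y)$ and require an accepted pair $(a,b)$ as the answer. Give the right player either $x$ or $y$, marked as such, each with probability $1/2$. The right player must match the corresponding answer. If $\mathcal M$ halts, the products $C^x_aD^y_b$ show that this game is solvable.

Suppose that $\mathcal M$ does not halt. Consider a projective strategy with state $\psi$ that fails with probabilities $e_1$ and $e_2$ on the two kinds of right question. Let $P^{xy}_a$ be the left measurement of the first answer, and let $Q^x_a$ and $Q^y_b$ be the right measurements. Then

$$\mathbb E\sum_a\|(P^{xy}_a-Q^x_a)\psi\|^2=2e_1.$$

If $y'$ is an independent copy of $y$ given $x$, the triangle inequality gives

$$\mathbb E\sum_a\|(P^{xy'}_a-P^{xy}_a)\psi\|^2\le8e_1.$$

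In the original game, let the first player draw $y'$ privately and measure $P^{xy'}$, and let the second measure $Q^y$. With $P^{xy}$ in place of $P^{xy'}$, the answers would be rejected with probability at most $e_2$. By the triangle inequality again, this strategy fails with probability at most

$$(\sqrt{8e_1}+\sqrt{e_2})^2\le9(e_1+e_2).$$

This must be at least $1/2$. So the projection game has entangled value at most $35/36$.

*Step 2: Small value.* Repeat the projection game in parallel until the bound in the nonhalting case is at most $s$. Tensor products preserve solvability.

*Step 3: Smoothness.* Fix an integer $k\ge1/s$. Give the left player $k$ independent left questions. Choose one position uniformly. Give the right player that position, a right question drawn given the left question there, and the other $k-1$ left questions unchanged. The answers must satisfy the projection constraint at the chosen position and agree elsewhere.

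Two answer tuples that differ at position $j$ can have the same image only if $j$ is chosen. The game is therefore $s$-smooth. Tensor products again preserve solvability. The entangled value does not increase, because fixing the chosen position and the other questions turns any strategy into one for the preceding game.

Finally, take matrices as in the definition of soundness, and complete each family to a measurement by adding the remainder to one answer. Let the players use $P_{p,a}$ and $Q_{q,b}^{\mathsf T}$ on a maximally entangled state. They win with probability at least the expression in that definition. Hence entangled value at most $s$ implies $s$-soundness. ∎

## References

[1] Y. M. Lu and M. N. Do, "A theory for sampling signals from a union of subspaces," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

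[3] S. Dirksen, "Dimensionality reduction with subgaussian matrices: A unified theory," *Found. Comput. Math.*, vol. 16, 2016.

[4] Y. C. Eldar, "Compressed sensing of analog signals in shift-invariant spaces," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[5] M. Anastasio and C. Cabrelli, "Sampling in a union of frame generated subspaces," arXiv:0904.0270.

[6] C. Hegde, A. C. Sankaranarayanan, W. Yin, and R. G. Baraniuk, "NuMax: A convex approach for learning near-isometric linear embeddings," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[7] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[8] I. Dinur, D. Steurer, and T. Vidick, "A parallel repetition theorem for entangled projection games," *Comput. Complexity*, vol. 24, 2015; arXiv:1310.4113.

[9] S. Khot, "Hardness results for coloring 3-colorable 3-uniform hypergraphs," in *Proc. FOCS*, 2002.

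[10] E. Culf, K. Mastel, C. Paddock, and T. Spirig, "The quantum smooth label cover problem is undecidable," arXiv:2510.03477.

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, vol. 12, 2016.

[12] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[15] H. Mousavi and T. Spirig, "A quantum unique games conjecture," arXiv:2409.20028.

[16] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

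[17] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[18] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

[19] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[21] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.
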